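# Bregman Range Search in Logarithmic Dimension: Tight Bounds for Well-Conditioned and Power Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Johnson–Lindenstrauss lemma of optimal dimension for well-conditioned Bregman divergences. Suppose that a divergence on $\mathbb R^D$ is within a factor $\kappa$ of a Mahalanobis distance. Then any database of $n$ points can be mapped into a Bregman divergence of dimension $O(\kappa\epsilon^{-2}\log n)$, so that the divergence from every database point to every possible query is preserved up to $1\pm\epsilon$. The bound is tight in all three parameters when $\epsilon\le1/10$ and $\kappa\epsilon^{-2}\le n^{0.9}$.

We then drop the conditioning assumption for generators $\sum_i\varphi(x_i)$ with $\varphi''$ piecewise monotone, and find a dichotomy. If the divergence obeys a triangle inequality up to a constant factor, dimension $\mathrm{poly}(1/\epsilon)\log n$ suffices. Otherwise, as for the unrestricted KL-divergence, any constant distortion can require dimension $\Omega(n)$. For the generator $\|x\|_p^p$ with $p>1$, the optimal exponent of $1/\epsilon$ is $\max\{p,\,p/(p-1)\}$. Our maps are nonlinear, and the new divergence is built from the database.

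## 1 Introduction

A range query asks for the database points whose dissimilarity to a query is below a threshold. Cayton [9] showed how to answer such queries with a tree of Bregman balls for an arbitrary Bregman divergence. His experiments also show the main obstacle to the method. For small radii, the speedup over brute force generally falls as the dimension grows, and on the dataset of highest dimension it disappears.

In Euclidean space the standard response is to reduce the dimension first. The Johnson–Lindenstrauss lemma [13] places any $n$ points in $O(\epsilon^{-2}\log n)$ dimensions while keeping distances to within $1\pm\epsilon$. An asymmetric divergence cannot be reproduced to this accuracy in any metric space. However, the algorithm of [9] accepts any Bregman divergence, so we are free to change the divergence along with the points. We ask how many dimensions are needed when this freedom is used.

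We answer the question for divergences within a factor $\kappa$ of a Mahalanobis distance, a standard assumption in the analysis of Bregman algorithms. The answer is $\Theta(\kappa\epsilon^{-2}\log n)$ whenever $\epsilon\le 1/10$ and $\kappa\epsilon^{-2}\le n^{0.9}$. For fixed $\kappa$, then, asymmetry costs only a constant factor in the dimension. We also treat decomposable divergences with piecewise monotone curvature on their whole domain. There, either logarithmic dimension suffices or linear dimension is necessary, and a relaxed triangle inequality decides which.

The difficulty is that a divergence is a second-order quantity written as a difference of first-order terms. A random projection perturbs these terms by an amount proportional to $\|x-y\|$, which overwhelms the divergence of nearby points. One can treat each distance scale separately, but a database can have many scales. Our main tool is an estimator that serves every scale with a single coordinate.

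## 2 Background

This section fixes definitions and reviews earlier work.

**Definition 1.** *For a strictly convex, differentiable $f$, let*
$$d_f(x,y)\equiv f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
*We call $f:\mathbb R^D\to\mathbb R$ $\kappa$-conditioned if some Euclidean norm satisfies $\frac12\|x-y\|^2\le d_f(x,y)\le\frac\kappa2\|x-y\|^2$ for all $x,y$.*

This is $\mu$-similarity [5] with $\mu=1/\kappa$. Take vectors whose entries lie in $[c,\kappa c]$, and continue the generator quadratically outside that interval. The KL-divergence is then $\kappa$-conditioned, and the Itakura-Saito divergence is $\kappa^2$-conditioned.

**Definition 2.** *Let $d$ be a dissimilarity on a set $\Omega$ and let $X\subset\Omega$. An $\epsilon$-reduction of $X$ to dimension $k$ is a strictly convex, differentiable $g:\mathbb R^k\to\mathbb R$ together with a map $\Phi:\Omega\to\mathbb R^k$ such that*
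$$(1-\epsilon)\,d(x,q)\le d_g(\Phi(x),\Phi(q))\le(1+\epsilon)\,d(x,q)\qquad\text{for all }x\in X,\ q\in\Omega .$$

For $\ell_2^2$ the problem is well understood. Larsen and Nelson [15] proved that the Johnson–Lindenstrauss bound is optimal. Narayanan and Nelson [18], building on Mahabadi *et al.* [17], achieved the same bound for all queries simultaneously. Our lower bounds adapt the counting argument of [15], and our handling of queries follows the outline of [17, 18].

The closest work on divergences is that of Abdullah *et al.* [2], who reduce the Hellinger, Jensen-Shannon and symmetrized $\chi^2$ divergences to dimension $O(\epsilon^{-2}\log n)$. Their method relies on these being squared Hilbert distances, so it does not apply to an asymmetric divergence. Negative results are known for streaming sketches of divergences [12] and for embeddings of the KL-divergence into metric spaces [7]. The Bregman search structures of [1, 3] have guarantees that depend exponentially on the dimension, and [4] gives lower bounds for search that grow with the asymmetry.

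Throughout, $n\ge2$ and $0<\epsilon<1$. The letter $C$ denotes absolute constants that may change from line to line. We write $\|Z\|_{\psi_2}$ for the least $K$ with $\mathbb E\exp(Z^2/K^2)\le2$. Standard facts about this norm, and Bernstein's inequality, can be found in [21].

## 3 Range search in reduced dimension

Here we state the results and describe the reduction. It rests on a low-rank approximation, which is constructed in section 4.

Given an $\epsilon$-reduction, one can store $\Phi(X)$ in a Bregman ball tree for $d_g$ and answer a query $(q,\gamma)$ by searching radius $(1+\epsilon)\gamma$ around $\Phi(q)$. This returns every point with $d_f(x,q)\le\gamma$, and no point with $d_f(x,q)>\frac{1+\epsilon}{1-\epsilon}\gamma$.

**Theorem 1.** *(a) If $f$ is $\kappa$-conditioned, every set of $n$ points has an $\epsilon$-reduction to dimension $O(\kappa\epsilon^{-2}\log n)$.*

*(b) If $\epsilon\le1/10$, $\kappa\epsilon^{-2}\le n^{0.9}$ and $n$ is large, there are a $\kappa$-conditioned $f$ and $n$ points that require dimension $\Omega(\kappa\epsilon^{-2}\log n)$.*

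The next two theorems make no conditioning assumption.

**Theorem 2.** *Let $f(x)=\sum_{i=1}^D\varphi(x_i)$, with $\varphi$ defined on an open interval. Assume that $\varphi'$ is an indefinite integral of a function $w$ that is positive almost everywhere and piecewise monotone, with finitely many pieces.*

*(a) Suppose that some constant $\Lambda$ satisfies*
$$d_\varphi(a,b)\le\Lambda\,\big(d_\varphi(a,c)+d_\varphi(c,b)\big)\qquad\text{for all }a,b,c. \tag{1}$$
*Then every set of $n$ points has an $\epsilon$-reduction to dimension at most $C_\varphi\,\epsilon^{-C_\varphi}\log n$, where $C_\varphi$ depends only on $\varphi$.*

*(b) If there is no such $\Lambda$, then for suitable $D$ some sets of $n$ points require dimension $\Omega(n)$. This remains true when $1-\epsilon$ and $1+\epsilon$ are replaced by any positive constants.*

**Theorem 3.** *Fix $p>1$, let $f(x)=\|x\|_p^p$, and put $p^*\equiv\max\{p,\,p/(p-1)\}$. Every set of $n$ points has an $\epsilon$-reduction to dimension $O_p(\epsilon^{-p^*}\log n)$. If $\epsilon\le1/10$, $\epsilon^{-p^*}\le n^{0.9}$ and $n$ is large, some sets require dimension $\Omega_p(\epsilon^{-p^*}\log n)$.*

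All of the lower bounds hold even if the queries are restricted to $X$.

### 3.1 The reduction

We work in a slightly more general setting, which section 5 will need. A *tangent system* is a subset $\Omega$ of a real Hilbert space, with a number $f(x)$ and a vector $x'$ attached to each $x\in\Omega$, such that
$$d(x,y)\equiv f(x)-f(y)-\langle y',x-y\rangle\ge0\qquad\text{for all }x,y\in\Omega .$$
Define a metric $\rho$ by $\rho(x,y)^2\equiv\|x-y\|^2+\|x'-y'\|^2$. Expanding the definition of $d$ gives
$$d(x,y)+d(y,x)=\langle x-y,x'-y'\rangle\le\tfrac12\rho(x,y)^2, \tag{2}$$
$$d(x,q)=d(x,y)+d(y,q)-\langle x-y,q'-y'\rangle . \tag{3}$$
The system is *$\kappa$-regular* if $\rho(x,y)^2\le4\sqrt\kappa\,d(x,y)$ for all $x,y$.

A $\kappa$-conditioned $f$ gives a $\kappa$-regular system with $x'=\nabla f(x)$. To see this, change coordinates linearly so that
$$\tfrac1{2\sqrt\kappa}\|x-y\|^2\le d_f(x,y)\le\tfrac{\sqrt\kappa}2\|x-y\|^2 .$$
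The upper bound implies $d_f(x,y)\ge\|x'-y'\|^2/(2\sqrt\kappa)$ [19, Theorem 2.1.5]. Now average the two lower bounds.

A *form of width $k$* is a function $M(x,y)=a(x)+b(y)-\langle u(x),v(y)\rangle$, where $a,b$ are real-valued and $u,v$ take values in $\mathbb R^k$. The main technical statement requires no regularity.

**Claim 1.** *Let $X$ be a set of $n$ points in a tangent system and let $0<\eta<1$. There is a form $M$ of width $O(\eta^{-2}\log n)$ with $|M(x,y)-d(x,y)|\le\eta\,\rho(x,y)^2$ for all $x,y\in X$.*

It yields the following claim, which contains Theorem 1(a).

**Claim 2.** *Every set $X$ of $n$ points in a $\kappa$-regular tangent system has an $\epsilon$-reduction to dimension $O(\kappa\epsilon^{-2}\log n)$.*

*Proof.* Take $M$ from Claim 1 with $\eta=\epsilon/(48\sqrt\kappa)$. Below, $C_X$ denotes finite constants that may depend on everything except the query $q$.

*Extending the form to queries.* Let $T$ be the convex hull of the vectors $(x-y)/\|x-y\|$ for distinct $x,y\in X$. It is symmetric and has Gaussian width $O(\sqrt{\log n})$. The $M^*$ bound [21, section 9.4] says that for a Gaussian matrix $\Pi$ with $m$ rows, the expected diameter of $T\cap\ker\Pi$ is at most $C/\sqrt m$ times this width. So there is a linear map $\Pi$ on the span of $X$, with $m=O(\eta^{-2}\log n)$ rows, such that $T\cap\ker\Pi$ lies in the ball of radius $\eta$.

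Give the span of $T$ the norm whose unit ball is $T$. For any vector $z$, the restriction of $\langle\cdot,z\rangle$ to the kernel of $\Pi$ in this space has norm at most $\eta\|z\|$. Extend the restriction by the Hahn–Banach theorem and subtract the extension from $\langle\cdot,z\rangle$. The difference vanishes on the kernel, so it equals $\langle\Pi\,\cdot,\bar z\rangle$ for some $\bar z$ in the span of $\Pi T$. Thus
$$|\langle\Pi(x-y),\bar z\rangle-\langle x-y,z\rangle|\le\eta\|x-y\|\,\|z\|\qquad(x,y\in X). \tag{4}$$
Since (4) bounds the inner products of $\bar z$ with a spanning set, $\|\bar z\|\le C_X\|z\|$.

For $q\in\Omega$, let $y\in X$ minimize $\rho(y,q)$ and put $z=q'-y'$. Define
$$\bar M(x,q)\equiv M(x,y)+d(y,q)-\langle\Pi(x-y),\bar z\rangle=a(x)+\bar b(q)-\langle\bar u(x),\bar v(q)\rangle ,$$
where $\bar u(x)=(u(x),\Pi x)$, $\bar v(q)=(v(y),\bar z)$, and $\bar b(q)$ collects the remaining terms. For $x\in X$ we have $\rho(y,q)\le\rho(x,q)$ and $\rho(x,y)\le2\rho(x,q)$. By (3), (4) and Claim 1,
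$$|\bar M(x,q)-d(x,q)|\le6\eta\,\rho(x,q)^2\le\tfrac\epsilon2\,d(x,q). \tag{5}$$
In particular $\rho^2/(8\sqrt\kappa)\le\bar M\le\rho^2$. Because $X$ is finite, we also have $\|\bar v(q)-\bar v(x)\|\le C_X\rho(x,q)$.

*Realizing the form as a divergence.* We interpolate by conjugation, as in [20]. Choose $\delta>0$ so small that $\delta\|\bar v(q)-\bar v(x)\|^2\le\bar M(x,q)$ for all $x\in X$ and $q\in\Omega$. Let
$$h(v)\equiv\max_{x\in X}\Big\{\langle\bar u(x),v\rangle-a(x)+\tfrac\delta2\|v-\bar v(x)\|^2\Big\}.$$
This function is strongly convex, so its conjugate $h^*$ is finite and differentiable everywhere. We have $h(\bar v(q))=\bar b(q)-r(q)$, where
$$r(q)\equiv\min_{x\in X}\Big\{\bar M(x,q)-\tfrac\delta2\|\bar v(q)-\bar v(x)\|^2\Big\}\ge0 .$$
Let $x_q$ attain this minimum and set $\Phi_0(q)\equiv\bar u(x_q)+\delta(\bar v(q)-\bar v(x_q))$. This vector is a subgradient of $h$ at $\bar v(q)$, so $\nabla h^*(\Phi_0(q))=\bar v(q)$.

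When $q=x\in X$, we get $r(x)=0$, $x_q=x$ and $\Phi_0(x)=\bar u(x)$. Since $\bar M(x,x)=0$, it follows that $h^*(\bar u(x))=a(x)$. Therefore
$$d_{h^*}(\Phi_0(x),\Phi_0(q))=a(x)+h(\bar v(q))-\langle\bar u(x),\bar v(q)\rangle=\bar M(x,q)-r(q).$$
Now add one coordinate. Let $g(u,t)\equiv h^*(u)+\delta'\|u\|^2+t^2$ with $\delta'>0$, and let $\Phi(q)\equiv(\Phi_0(q),\sqrt{r(q)})$. Then $g$ is strictly convex and differentiable, and
$$d_g(\Phi(x),\Phi(q))=\bar M(x,q)+\delta'\|\Phi_0(x)-\Phi_0(q)\|^2 .$$
From $\frac12\bar M(x_q,q)\le r(q)\le\bar M(x,q)$ we get $\rho(x_q,q)\le C_X\rho(x,q)$, and hence $\|\Phi_0(x)-\Phi_0(q)\|\le C_X\rho(x,q)$. For small enough $\delta'$, the last term of the display is at most $\frac\epsilon2d(x,q)$ for all $x$ and $q$. Together with (5), this proves the claim. $\square$

In this proof $y$ need only be a constant-factor approximate nearest neighbor of $q$, at the price of a constant factor in the dimension. Finding such a point is a Euclidean problem in the coordinates $(x,x')$.

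## 4 Construction of the low-rank form

This section proves Claim 1. Since $X$ is finite, we may assume that all the vectors $x,x'$ lie in $\mathbb R^D$. For a pair $x,y\in X$ we abbreviate $\rho\equiv\rho(x,y)$ and $\Delta U\equiv U(x)-U(y)$.

Split the divergence as $d(x,y)=\frac12\langle x-y,x'-y'\rangle+S(x,y)$, where
$$S(x,y)\equiv\tfrac12\big(d(x,y)-d(y,x)\big)=f(x)-f(y)-\tfrac12\langle x'+y',x-y\rangle .$$
By (2), $|S|\le\rho^2/4$. A random projection handles the symmetric part, so the work lies in the skew part $S$. We first write $S$ as an integral of third moments. We then break the integral into scales, and finally pack all the scales into one coordinate.

### 4.1 A kernel for the skew part

For $t>0$, attach to each $x\in X$ a Gaussian wave packet whose phase is the tangent plane at $x$:
$$\psi_x(z)\equiv(t/\pi)^{D/4}\exp\Big(-\tfrac t2\|z-x\|^2+\mathrm it\big(f(x)+\langle x',z-x\rangle\big)\Big).$$
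These are unit vectors in $L^2(\mathbb R^D;\mathbb C)$. They are the coherent states of the Heisenberg group [11], whose kernel was used for metric embeddings by Lee and Naor [16].

With $m=(x+y)/2$, the tangent planes at $x$ and $y$ differ by $S(x,y)+\langle x'-y',z-m\rangle$. A Gaussian integral therefore gives
$$K_t\equiv\int\psi_x\overline{\psi_y}=e^{-tN},\qquad N\equiv\rho^2/4-\mathrm iS(x,y).$$
Since $|N|\le\rho^2/2$, we have $\|\psi_x-\psi_y\|^2\le2t|N|\le t\rho^2$.

For $\operatorname{Re}N>0$ we have $\int_0^\infty(1-e^{-tN})^2\,t^{-2}dt=2N\ln2$. This is elementary for real $N$ and extends by analyticity. Taking imaginary parts,
$$\int_0^\infty(1-\operatorname{Re}K_t)\operatorname{Im}K_t\;\frac{dt}{t^2}=S(x,y)\ln2 . \tag{6}$$

**Claim 3.** *There is an absolute constant $c_1>0$ with the following property. For each $t>0$ there are random functions $P,Q,U:X\to[-1,1]$ such that, for all $x,y$,*
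$$\mathbb E\big[P(x)Q(y)(\Delta U)^3\big]=c_1(1-\operatorname{Re}K_t)\operatorname{Im}K_t ,$$
*and $\Delta P$, $\Delta Q$, $\Delta U$ have $\psi_2$-norm at most $C\sqrt t\,\rho$.*

*Proof.* View $L^2$ as a real Hilbert space with inner product $(\psi,\psi')=\operatorname{Re}\int\psi\overline{\psi'}$. Put $z_1\equiv(\psi_x,\psi_y)=\operatorname{Re}K_t$ and $z_2\equiv(\mathrm i\psi_x,\psi_y)=-\operatorname{Im}K_t$. If $G$ is a centered Gaussian process whose covariance is the inner product, then
$$\mathbb E[\sin G(\xi)\sin G(\zeta)]=e^{-(\|\xi\|^2+\|\zeta\|^2)/2}\sinh\big((\xi,\zeta)\big). \tag{7}$$
We use sines to obtain bounded functions, and cancel the resulting hyperbolic sines by Krivine's tensor construction [14].

The function
$$F(z_1,z_2)\equiv\frac{1-z_1}{\sinh1-\sinh z_1}\cdot\frac{z_2}{\sinh z_2}$$
is holomorphic near the polydisc $|z_1|,|z_2|\le3$, because its nearest poles are $z_1=-1\pm\pi\mathrm i$ and $z_2=\pm\pi\mathrm i$. Fix $\delta>0$ with $|\delta F|\le1/2$ on the polydisc. By Cauchy's estimates, $\operatorname{arsinh}(\delta F)=\sum_{l,m}c_{lm}z_1^lz_2^m$ with real coefficients $|c_{lm}|\le3^{-l-m}$. Using real tensor products, let
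$$\xi_x\equiv\bigoplus_{l,m}\sqrt{|c_{lm}|}\;\psi_x^{\otimes l}\otimes(\mathrm i\psi_x)^{\otimes m},\qquad\zeta_y\equiv\bigoplus_{l,m}\operatorname{sgn}(c_{lm})\sqrt{|c_{lm}|}\;\psi_y^{\otimes(l+m)} .$$
Then $\sinh((\xi_x,\zeta_y))=\delta F(z_1,z_2)$, and all these vectors have squared norm $c_*\equiv\sum|c_{lm}|$. Since $\sum(l+m)^2|c_{lm}|\le C$, both $\|\xi_x-\xi_y\|$ and $\|\zeta_x-\zeta_y\|$ are at most $C\sqrt t\,\rho$.

Take independent processes $G_1,G_2,G_3$ as above and independent uniform signs $\sigma_1,\sigma_2,\sigma_3$. Let $U_1(x)=U_2(x)=\sin G_1(\psi_x)$ and $U_3(x)=\sin G_2(\psi_x)$. Define
$$U\equiv\tfrac13(\sigma_1U_1+\sigma_2U_2+\sigma_3U_3),$$
$$P(x)\equiv\sigma_1\sigma_2\sigma_3\,\sin G_2(\mathrm i\psi_x)\,\sin G_3(\xi_x),\qquad Q(y)\equiv\sin G_3(\zeta_y).$$
The increment bounds hold because the sine is bounded and Lipschitz.

Averaging $\sigma_1\sigma_2\sigma_3(\Delta U)^3$ over the signs leaves $\frac29(\Delta U_1)^2\Delta U_3$. By independence, (7), and $(\mathrm i\psi_x,\psi_x)=0$, the expectation in the claim equals
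$$\tfrac29\cdot2e^{-1}(\sinh1-\sinh z_1)\cdot(-e^{-1}\sinh z_2)\cdot e^{-c_*}\delta F(z_1,z_2).$$
This is a positive absolute constant times $(1-z_1)(-z_2)$. $\square$

### 4.2 One scale

Next we express $S$ through products $\alpha(x)\beta(y)$ that, at scale $s$, are exactly zero for almost all pairs much closer than $s$.

**Claim 4.** *For each $s>0$ there are random functions $\alpha_s,\beta_s:X\to[-1,1]$ and, for each pair $x,y$, a random variable $\Gamma_s\ge0$, such that:*

1. *$|\Delta\alpha_s|\le\Gamma_s$, $|\Delta\beta_s|\le\Gamma_s$, and $\|\Gamma_s\|_{\psi_2}\le C\rho/s$;*
2. *$\alpha_s(x)\beta_s(y)=0$ unless $\Gamma_s\ge1$, and in particular $\alpha_s(x)\beta_s(x)=0$;*
3. *$S(x,y)=c_0\int_0^\infty s\,\mathbb E[\alpha_s(x)\beta_s(y)]\,ds$, where the integral converges absolutely and $c_0$ is an absolute constant.*

*Proof.* Let $\chi(z)\equiv\max\{0,1-\operatorname{dist}(z,12\mathbb Z)\}$ and $\tilde\chi(z)\equiv\chi(z+3)-\chi(z-3)$. Both are 1-Lipschitz and bounded by 1, and their supports are at distance 1 from each other.

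Draw $r$ uniformly from $(0,2)$ and, independently, $\phi$ uniformly from $[0,12)$. Take $P,Q,U$ from Claim 3 with $t=r^2/s^2$. Set
$$\alpha_s(x)\equiv P(x)\,\chi\Big(\frac{U(x)}r+\phi\Big),\qquad\beta_s(y)\equiv Q(y)\,\tilde\chi\Big(\frac{U(y)}r+\phi\Big),$$
and let $\Gamma_s\equiv|\Delta P|+|\Delta Q|+|\Delta U|/r$. Given $r$, the $\psi_2$-norm of $\Gamma_s$ is at most $C(r+1)\rho/s$. This gives property 1, and the gap between the supports gives property 2.

For property 3, let $H(z)\equiv\mathbb E_\phi[\chi(\phi)\tilde\chi(\phi-z)]$. This function is odd and vanishes on $[-1,1]$. It is nonnegative and not identically zero on $[0,6]$, and it satisfies $H(z+6)=-H(z)$. Hence $c_2\equiv\int_0^\infty H(z)z^{-4}dz$ is an alternating series with decreasing terms, and $c_2>0$. Since $|\Delta U|\le2$,
$$\int_0^2r^2H(\Delta U/r)\,dr=\int_0^\infty r^2H(\Delta U/r)\,dr=c_2(\Delta U)^3 .$$
Combine this with (6) and Claim 3, and substitute $t=r^2/s^2$ for fixed $r$:
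$$c_1c_2S\ln2=\int_0^\infty\!\!\int_0^2r^2\,\mathbb E\big[P(x)Q(y)H(\Delta U/r)\big]\,dr\,\frac{dt}{t^2}=4\int_0^\infty s\,\mathbb E[\alpha_s(x)\beta_s(y)]\,ds .$$
For each $r$, properties 1 and 2 bound $\mathbb E|\alpha_s(x)\beta_s(y)|$ by $2\exp(-s^2/(C\rho^2))$. This gives absolute convergence and justifies the change in the order of integration. $\square$

### 4.3 All scales in one coordinate

We would like to sum the functions $s\alpha_s$ over all scales, do the same with $s\beta_s$, and multiply the two sums. The product contains cross terms between different scales. As in Bony's paraproduct decomposition [8], we sort them according to which factor has the coarser scale. If the coarser factor has the same value at $x$ and $y$, the cross term depends on only one of the points, and a form can subtract it at no cost in width.

We therefore round every factor to make it locally constant, and switch off the fine scales near the jumps of the coarse ones. This has to be done without biasing the estimate.

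**Claim 5.** *For every $\eta>0$ there is a random form $R$ of width one, with $R(x,x)=0$, such that for all $x,y\in X$ and $z\ge1$,*
$$|\mathbb ER(x,y)-S(x,y)|\le\tfrac\eta2\rho^2,\qquad\Pr\big[\,|R(x,y)|>Cz\rho^2\,\big]\le Ce^{-z}.$$
*The constant $C$ does not depend on $X$ or $\eta$.*

*Proof.* Let $\lambda=20$ and $L_j=L_0\lambda^{-2j}$ for levels $j=1,\dots,J$. Independently for each $j$, draw $s\in[L_j,\lambda^2L_j]$ with density proportional to $s$, and let $\alpha_j,\beta_j,\Gamma_j$ be the objects of Claim 4 at that scale. Then $\|L_j\Gamma_j\|_{\psi_2}\le C\rho$. Put $c_3\equiv c_0(\lambda^4-1)/2$. Since $X$ is finite, we can take $L_0$ and then $J$ so large that, for all pairs,
$$\Big|S(x,y)-c_3\sum_jL_j^2\,\mathbb E[\alpha_j(x)\beta_j(y)]\Big|\le\tfrac\eta2\rho^2 . \tag{8}$$

*Construction.* Give level $j$ four offsets $\theta_j^1,\dots,\theta_j^4$, uniform on $[0,1)$, and a uniform sign $\sigma_j$. These are independent of each other and of everything above. Write $[z]$ for the distance from $z$ to the nearest integer. Starting from $A_1=B_1=2$, define functions on $X$ by
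$$\hat\alpha_j\equiv\lfloor\alpha_j+\theta_j^1\rfloor\cdot\mathbf 1\{\lfloor A_j+\theta_j^2\rfloor\ge2\},\qquad\mu_j\equiv\min\big\{[\alpha_j+\theta_j^1],\,[A_j+\theta_j^2]\big\},$$
$$\hat\beta_j\equiv\lfloor\beta_j+\theta_j^3\rfloor\cdot\mathbf 1\{\lfloor B_j+\theta_j^4\rfloor\ge2\},\qquad\nu_j\equiv\min\big\{[\beta_j+\theta_j^3],\,[B_j+\theta_j^4]\big\},$$
$$A_{j+1}\equiv\lambda\min\{A_j,\nu_j\},\qquad B_{j+1}\equiv\lambda\min\{B_j,\mu_j\}.$$
Thus $\mu_j$ and $\nu_j$ measure the distance to a possible jump of $\hat\alpha_j$ and $\hat\beta_j$. The switch for each family watches the jumps of the other family. Unrolling the recursion,
$$A_j=\min\Big\{2\lambda^{j-1},\ \min_{i<j}\lambda^{j-i}\nu_i\Big\}, \tag{9}$$
and the same formula gives $B_j$ in terms of the $\mu_i$.

Fix $x,y$ and condition on all the functions $\alpha_j,\beta_j$. Given the offsets of the earlier levels, $\mu_i(y)$ and $\nu_i(x)$ depend on disjoint pairs of fresh offsets. Each is distributed as the minimum of two independent uniform variables on $[0,1/2]$. Hence all the variables $\mu_i(y),\nu_i(x)$, over all $i$, are independent and have this law.

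By (9), the indicators in $\hat\alpha_j(x)$ and $\hat\beta_j(y)$ are therefore independent. Each equals 1 with a probability $p_j$ that depends only on $j$. Since $\Pr[\nu_i(x)<z]\le4z$,
$$p_j\ge\Pr[A_j(x)\ge2]\ge1-\frac8{\lambda-1}>\frac12 .$$
The offsets $\theta_j^1,\theta_j^3$ are independent of both indicators, and $\mathbb E\lfloor z+\theta\rfloor=z$ for every real $z$. Removing the conditioning, we obtain
$$\mathbb E[\hat\alpha_j(x)\hat\beta_j(y)]=p_j^2\,\mathbb E[\alpha_j(x)\beta_j(y)]. \tag{10}$$

Let $u_j\equiv\sigma_jL_j\hat\alpha_j/p_j$ and $v_j\equiv\sigma_jL_j\hat\beta_j/p_j$. Both are bounded by $2L_j$. Define
$$R(x,y)\equiv c_3\Big(\sum_ju_j(x)\cdot\sum_jv_j(y)-\sum_{i<j}v_i(x)u_j(x)-\sum_{i<j}u_i(y)v_j(y)\Big).$$
This is a form of width one. Regrouping the terms gives $R=c_3\sum_iT_i$, where
$$T_i\equiv u_i(x)v_i(y)-\Delta v_i\sum_{j>i}u_j(x)+\Delta u_i\sum_{j>i}v_j(y). \tag{11}$$
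Rounding sends 0 to 0, so the first term vanishes unless $\Gamma_i\ge1$. In particular $R(x,x)=0$.

*Mean.* The last two terms of (11) have mean zero, because each of their summands carries a factor $\sigma_i\sigma_j$ with $i\ne j$. The bound on the mean now follows from (8) and (10).

*Tail.* Let $\bar\Gamma_i\equiv\max_{l\le i}\lambda^{i-l}\Gamma_l$. The minimum and $[\cdot]$ are 1-Lipschitz. By induction on $i$, each of $\alpha_i,\beta_i,A_i,B_i$ therefore differs by at most $\bar\Gamma_i$ between $x$ and $y$. Note also that
$$L_i\bar\Gamma_i=\max_{l\le i}\lambda^{-(i-l)}L_l\Gamma_l . \tag{12}$$

Call level $i$ *live* if $\Gamma_i\ge1$ or if one of its four floors differs between $x$ and $y$. If level $i$ is not live, then $T_i=0$. Given everything except the offsets of levels $i$ and later, each floor differs with probability at most $\bar\Gamma_i$. So by (12),
$$\Pr[\text{level }i\text{ is live}]\le5\,\mathbb E\bar\Gamma_i\le C\rho/L_i . \tag{13}$$

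We next show that
$$|T_i|\le CL_i^2\min\{1,\bar\Gamma_i^2\}. \tag{14}$$
The bound $CL_i^2$ is immediate. The first term of (11) satisfies (14) because it vanishes unless $\Gamma_i\ge1$.

For the second term, suppose that $\Delta v_i\ne0$. Then one of the two floors in $\hat\beta_i$ differs between $x$ and $y$, which forces $\nu_i(x)\le\bar\Gamma_i$. If $j>i$ and $u_j(x)\ne0$, then (9) gives $1<A_j(x)\le\lambda^{j-i}\nu_i(x)$. Consequently
$$L_j=L_i\lambda^{-2(j-i)}\le L_i\bar\Gamma_i^2 .$$
The $L_j$ decrease geometrically, so $\sum_{j>i}|u_j(x)|\le4L_i\bar\Gamma_i^2$, while $|\Delta v_i|\le4L_i$. The third term is bounded in the same way, using $\mu_i(y)$ and $B_j(y)$. This proves (14).

Finally, let $x\ne y$, let $z$ be a positive integer, and divide the levels into three groups.

- The levels with $L_i\le\rho$ contribute at most $C\rho^2$ in total, by (14).
- By (13), the probability that some level with $L_i>\lambda^{2z}\rho$ is live is at most $C\lambda^{-2z}$.
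- At most $z$ levels remain. By (12) and (14) they contribute at most $CY$, where $Y=\sum_l\gamma_l(L_l\Gamma_l)^2$ for deterministic weights with $0\le\gamma_l\le2$ and $\sum_l\gamma_l\le2z$.

Choose $K=C\rho$ so that $\mathbb E\exp((L_l\Gamma_l)^2/K^2)\le2$ for all $l$. The $\Gamma_l$ are independent, so Jensen's inequality gives $\mathbb E\exp(Y/(2K^2))\le\prod_l2^{\gamma_l/2}\le2^z$. Hence $\Pr[Y>4zK^2]\le2^ze^{-2z}\le e^{-z}$, and the tail bound follows. $\square$

*Proof of Claim 1.* Let $\xi$ be a standard Gaussian vector and consider
$$\tfrac12\langle\xi,x-y\rangle\langle\xi,x'-y'\rangle+R(x,y).$$
This is a form of width three that vanishes when $x=y$. Its mean is within $\frac\eta2\rho^2$ of $d(x,y)$, and it is subexponential with parameter $C\rho^2$. Let $M$ be the average of $m$ independent copies. By Bernstein's inequality, $M(x,y)$ differs from its mean by more than $\frac\eta2\rho^2$ with probability at most $2e^{-m\eta^2/C}$. For a suitable $m=O(\eta^{-2}\log n)$, a union bound over the $n^2$ pairs completes the proof. $\square$

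## 5 Decomposable divergences

We now prove the upper bounds of Theorems 2 and 3. The generators in these theorems may have unbounded condition number. We approximate their divergences by regular tangent systems in Hilbert space, where Claim 2 applies.

Let $\omega\equiv\sqrt w$, and let $\tau$ be the measure $\omega(s)\,ds$. For an interval $I$ we have $\int_I\omega\,d\tau=\int_Iw\,ds$ and $\int_I\omega^{-1}d\tau=|I|$. Consider the condition
$$\int_I\omega\,d\tau\int_I\omega^{-1}d\tau\le A\,\tau(I)^2\qquad\text{for all compact intervals }I. \tag{15}$$
It says that $\omega$ is a Muckenhoupt $A_2$ weight when the line is parametrized by $\tau$-length. Writing $\omega_i=\omega(s_i)$, define
$$E(\Theta)\equiv\sup_I\ \frac1{\tau(I)^2}\iint_{I\times I}\frac{\omega_1}{\omega_2}\,\mathbf 1\Big\{\frac{\omega_1}{\omega_2}>\Theta\Big\}\,d\tau(s_1)\,d\tau(s_2).$$

**Claim 6.** *Suppose that (15) holds and that $\Theta\ge1$ satisfies $E(\Theta)\le\epsilon/(48A)$. Then for $f(x)=\sum_i\varphi(x_i)$, every set of $n$ points has an $\epsilon$-reduction to dimension $O(A^2\Theta^2\epsilon^{-2}\log n)$.*

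*Proof.* Let $I$ be the interval with endpoints $a$ and $b$. Taylor's formula reads
$$d_\varphi(a,b)=\int_b^a\!\int_b^{s_2}\frac{\omega_1}{\omega_2}\,d\tau(s_1)\,d\tau(s_2). \tag{16}$$
Split $I$ into halves $I_1\ni b$ and $I_2\ni a$ of equal $\tau$-measure. By the Cauchy–Schwarz inequality and (15),
$$d_\varphi(a,b)\ge\int_{I_1}\omega\,d\tau\int_{I_2}\omega^{-1}d\tau\ge\frac{(\tau(I)/2)^4}{\int_I\omega^{-1}d\tau\int_I\omega\,d\tau}\ge\frac{\tau(I)^2}{16A}. \tag{17}$$

For $z>0$ let $e(z)\equiv z^{-1}\mathbf 1_{[0,z^2]}\in L^2(\mathbb R)$. These are unit vectors with $\langle e(z_1),e(z_2)\rangle=\min\{z_1/z_2,\,z_2/z_1\}$. Integrating from a fixed base point, attach to each $a$ a position, a dual vector and a value:
$$V(a)\equiv\sqrt\Theta\int^ae(\Theta\omega)\,d\tau,\qquad W(a)\equiv\sqrt\Theta\int^ae(\omega)\,d\tau,\qquad F(a)\equiv\int^a\langle W,dV\rangle .$$
The quantity $\tilde d(a,b)\equiv F(a)-F(b)-\langle W(b),V(a)-V(b)\rangle$ is given by (16) with the integrand replaced by $\min\{\omega_1/\omega_2,\ \Theta^2\omega_2/\omega_1\}$. The new integrand is positive and no larger than the old one, and the two agree when $\omega_1/\omega_2\le\Theta$. By (17),
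$$0\le d_\varphi(a,b)-\tilde d(a,b)\le E(\Theta)\,\tau(I)^2\le\tfrac\epsilon3\,d_\varphi(a,b).$$
Moreover,
$$\|V(a)-V(b)\|^2+\|W(a)-W(b)\|^2\le2\Theta\,\tau(I)^2\le48A\Theta\,\tilde d(a,b).$$
The map $V$ is injective, by (2) and the positivity of $\tilde d$. Taking the direct sum over the coordinates gives a $(12A\Theta)^2$-regular tangent system whose divergence lies between $(1-\epsilon/3)d_f$ and $d_f$. Apply Claim 2 with accuracy $\epsilon/3$. $\square$

*Proof of Theorem 2(a).* We first derive (15) from (1). Let $I$ have endpoints $a,b$, in either order, and let $c\in I$ be at distance $\theta|I|$ from $b$, where $\theta\equiv1/(2+2\Lambda)$. Let $m_1$ be the integral of $w$ between $a$ and $c$, and $m_2$ its integral between $c$ and $b$. Since $d_\varphi(a,b)=\int_I|s-a|\,w(s)\,ds$, inequality (1) gives
$$(1-\theta)m_2\le\Lambda(m_1+\theta m_2),$$
so $m_2\le2\Lambda m_1$. Thus cutting at most a $\theta$ fraction from either end of an interval leaves at least a $1/(1+2\Lambda)$ fraction of its $w$-mass.

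Suppose that $w$ is monotone on $I$, and let $b$ be the end at which $w$ is larger. Then $w\ge m_1/|I|$ between $c$ and $b$, so
$$\tau(I)^2\ge\theta^2|I|\,m_1\ge\frac{\theta^2}{1+2\Lambda}\,|I|\int_Iw .$$
In general, if $w$ has $N$ monotone pieces, then $I$ contains an interval of length at least $|I|/N$ on which $w$ is monotone. This subinterval is reached from $I$ by a bounded number of cuts, so it carries a fixed fraction of the mass of $I$. Hence (15) holds with $A$ depending only on $\Lambda$ and $N$.

The reverse Hölder inequality [10] states that under (15) there are $\delta,C_A>0$, depending only on $A$, with the following property. On every interval, the $\tau$-average of $\omega^{1+\delta}$ is at most $C_A$ times the $(1+\delta)$th power of the $\tau$-average of $\omega$, and likewise for $\omega^{-1}$. Bounding the indicator in $E(\Theta)$ by $(\omega_1/(\Theta\omega_2))^\delta$ gives $E(\Theta)\le C_A^2A^{1+\delta}\Theta^{-\delta}$. So Claim 6 applies with $\Theta=O_\varphi(\epsilon^{-1/\delta})$. $\square$

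*Proof of the upper bound in Theorem 3.* The case $p=2$ is contained in Theorem 1. Otherwise put $\gamma\equiv|1-2/p|\in(0,1)$. In the coordinate $z$ given by signed $\tau$-length from the origin, $\omega$ is a constant multiple of $|z|^\gamma$ or $|z|^{-\gamma}$. Both (15) and $E(\Theta)$ are unchanged when $\omega$ is replaced by a multiple of its reciprocal in this coordinate, so we may take $\omega=|z|^\gamma$.

Let $\Theta\ge2$ and let $I$ have $z$-length $\ell$. If $|z|$ varies by less than a factor 2 on $I$, then (15) holds on $I$ with $A=2$, and the integrand in $E(\Theta)$ vanishes. Otherwise $I\subset[-2\ell,2\ell]$, and (15) follows by integrating over that larger interval. Also,
$$\int_{|z_2|<|z_1|\Theta^{-1/\gamma}}\Big|\frac{z_1}{z_2}\Big|^\gamma dz_2=\frac{2|z_1|}{1-\gamma}\,\Theta^{1-1/\gamma},$$
so $E(\Theta)=O_p(\Theta^{1-1/\gamma})$. Claim 6 applies with $\Theta=O_p(\epsilon^{-\gamma/(1-\gamma)})$ and gives dimension $O_p(\epsilon^{-2/(1-\gamma)}\log n)$. Finally, $2/(1-\gamma)=p^*$. $\square$

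## 6 Lower bounds

All three lower bounds use the same family of databases. Fix a generator $\varphi$ and numbers $a,b,c$. For $i\le m$ and $Z\subset\{1,\dots,m\}$, let
$$x_i\equiv c\mathbf 1+(a-c)e_i,\qquad q_Z\equiv c\mathbf 1+(b-c)\mathbf 1_Z .$$
Summing (3) over the coordinates gives
$$d_f(x_i,q_Z)=d_\varphi(a,c)+|Z|\,d_\varphi(c,b)+\zeta\,\mathbf 1\{i\in Z\},\qquad\zeta\equiv(c-a)\big(\varphi'(b)-\varphi'(c)\big). \tag{18}$$
If we use $c\mathbf 1+(a-c)\mathbf 1_Z$ and $c\mathbf 1+(b-c)e_i$ as the two arguments instead, the factor $|Z|$ moves to the term $d_\varphi(a,c)$.

**Claim 7.** *Let $n$ be large, let $\epsilon\le1/10$, and let $1\le t\le n^{0.9}$ be an integer. Let $\beta$ be either $d_\varphi(a,c)+t\,d_\varphi(c,b)$ or $t\,d_\varphi(a,c)+d_\varphi(c,b)$. If $|\zeta|\ge10\epsilon\beta>0$, then some set of $n$ points requires dimension $\Omega(t\log n)$.*

*Proof.* Put $m=\lfloor n/\log n\rfloor$ and $N=\lfloor n/2\rfloor$. Let $B$ be an $m\times N$ zero-one matrix with $t$ ones in each column. By (18), there is a database of at most $n$ points whose divergences include the numbers $\beta+\zeta B_{ij}$.

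Suppose that every such database has an $\epsilon$-reduction to dimension $k$. Subtract $\beta$ from the reduced divergences and divide by $\zeta$. The resulting matrix $W$ is a form of width $k$, so it has rank at most $r\equiv\min\{k+2,m\}$. Each entry of $W$ differs from that of $B$ by at most $\epsilon(\beta+|\zeta|)/|\zeta|\le1/5$.

We count the matrices $B$ that have such an approximation. Among the columns of $W$, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Round the basis entries to multiples of $1/(10r)$, and let $\mathcal E$ be the span of the rounded vectors. There are at most $(16r)^{mr}$ possibilities for $\mathcal E$. Every column of $B$ is within $\ell_\infty$-distance $1/5+1/20=1/4$ of $\mathcal E$.

Distinct zero-one vectors within $1/4$ of $\mathcal E$ give points of $\mathcal E$ that have norm at most $5/4$ and are at least $1/2$ apart. By a volume comparison there are at most $6^r$ of them. Hence
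$$\binom mt^N\le(16r)^{mr}\,6^{rN}.$$
Since $m\log(16r)=O(N)$, we obtain $r=\Omega(t\log(m/t))=\Omega(t\log n)$. $\square$

*Proof of Theorem 1(b).* Let $\varphi(s)=s^2/2$ for $s\ge0$ and $\varphi(s)=\kappa s^2/2$ for $s<0$. The resulting $f$ is $\kappa$-conditioned. Take $c=0$, $a=1$, $b=-10\epsilon/\kappa$ and $t=\lfloor\kappa/(10\epsilon)^2\rfloor$. Then $\zeta=10\epsilon$ and $d_\varphi(a,c)+t\,d_\varphi(c,b)\le1$, so Claim 7 applies. $\square$

*Proof of the lower bound in Theorem 3.* For $\varphi(s)=|s|^p$, $c=0$ and $a,b>0$, we have
$$d_\varphi(a,0)=a^p,\qquad d_\varphi(0,b)=(p-1)b^p,\qquad|\zeta|=p\,a\,b^{p-1}.$$
Let $t=\lfloor(10\epsilon)^{-p^*}\rfloor$. If $p\le2$, take $a=1$, $b=t^{-1/p}$ and the first choice of $\beta$. If $p>2$, take $a=t^{-1/p}$, $b=1$ and the second choice. In both cases $\beta=p$ and $|\zeta|=p\,t^{-1/p^*}\ge10\epsilon\beta$, so Claim 7 applies. $\square$

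*Proof of Theorem 2(b).* We encode set membership in the divergence, in the spirit of the partial match reduction of [4]. Suppose that divergences may change by a factor of at most $K\ge1$ in either direction. Since (1) fails for every $\Lambda$, there are $a,b,c$ with
$$d_\varphi(a,b)>K^2n\,\big(d_\varphi(a,c)+d_\varphi(c,b)\big).$$
Let $m=\lfloor n/2\rfloor$ and take arbitrary sets $Z_1,\dots,Z_m$. The divergence $d_f(x_i,q_{Z_j})$ is at least $d_\varphi(a,b)$ when $i\in Z_j$. Otherwise it is at most $n(d_\varphi(a,c)+d_\varphi(c,b))$. After a reduction to dimension $k$, a single threshold still separates the two cases.

Subtracting the threshold gives a matrix of rank at most $k+2$ with an arbitrarily prescribed $m\times m$ sign pattern. Alon, Frankl and Rödl [6] showed that some such patterns require rank $\Omega(m)$. Hence $k=\Omega(n)$. $\square$

The unrestricted KL-divergence falls under Theorem 2(b): take $a=1$, $c=e^{-L}$ and $b=\exp(-e^L)$ with $L\to\infty$. The Itakura-Saito divergence does too, with $a=1$, $c=1/L$ and $b=1/L^2$. For these two divergences, some restriction of the domain is therefore necessary for dimension reduction.

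## 7 Conclusion

We determined the dimension needed to preserve a database under a well-conditioned Bregman divergence, and under the divergence of $\|x\|_p^p$, up to constant factors in the stated ranges of parameters. For decomposable divergences with piecewise monotone curvature, logarithmic dimension is attainable exactly when a relaxed triangle inequality holds.

Our results bound the dimension of the search problem. They do not bound the number of tree nodes that a query visits, and the generator $g$ that we construct may be poorly conditioned and need not be decomposable. It remains open whether the optimal dimension can be reached with a well-conditioned $g$, and whether the dichotomy holds without the monotonicity assumption.
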